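\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,natbib,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\proba}{\mathbb{P}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\pareto}{\mathcal{P}}
\newcommand{\reg}{\mathcal{R}_T}
\newcommand{\regbar}{\overline{\mathcal{R}}_T}
\newcommand{\ep}{\varepsilon}
\newcommand{\succe}{\succcurlyeq}
\newcommand{\inherit}{\textsf{InheritingBandits}\xspace}
\newcommand{\anchored}{\textsf{AnchoredBandits}\xspace}

\title{The Price of Incomparability for Bandits Dueling on a Poset}
\author{Claude}
\date{Autonomous unpublished manuscript}

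\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of dueling bandits on a partially ordered set, in the model of Audiffren and Ralaivola, where a duel between incomparable arms is a fair coin flip. With $K$ arms, at most $p$ maximal arms and $T\ge K$ rounds, it is $\min\{p^{1/4}\sqrt{KT},\,K^{1/3}T^{2/3}\}$ up to logarithmic factors. The rate is the same if $p$ bounds the width. It is attained without decoys by a new algorithm, \inherit. Adaptation to an unknown $p$ is impossible: every policy that is minimax optimal on total orders pays order $\min\{T,\sqrt{pKT}\}$ on some poset of width $p$. We characterize the whole trade-off, and also the minimax regret when decoys are available. Under strong stochastic transitivity the price of incomparability disappears: a second algorithm, \anchored, has regret $\widetilde O(\sqrt{KT})$ whatever the width.
\end{abstract}

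\section{Introduction}

\paragraph{Learning while recommending.}
A recommender that learns from pairwise feedback has to show items to real users, and it pays whenever it shows a dominated one. If the catalogue mixes genres, many comparisons say nothing about quality. A poor comedy may split the votes evenly with every documentary and reveal its weakness only against a good comedy. An even split is also what one sees, for a long time, when one item is slightly better than the other. To improve on its current recommendation, the system must therefore keep testing items that appear to tie with it, although some of them are very poor. We ask how much this costs.

\paragraph{Dueling bandits on posets.}
\citet{AR16,AR17} modelled this situation by extending dueling bandits \citep{YBKJ12} to partial orders. They observed that the set of maximal arms, the \emph{Pareto front}, cannot be certified from duels alone, and recovered it with the help of artificial arms called \emph{decoys}. Their regret bound multiplies the usual sum of inverse gaps by up to $K$ times the width of the poset. It leaves open what incomparability really costs, and whether decoys are needed for small regret.

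On a total order the minimax regret is $\Theta(\sqrt{KT})$, with or without strong stochastic transitivity \citep{SG22}. On a poset with $p$ maximal arms, the best bounds we can extract from existing methods are $O(p\sqrt{KT})$ and $\widetilde O(K\sqrt T)$ (see Section~\ref{sec:related}). We know of no earlier lower bound that separates the regret on posets from the regret on total orders.

\paragraph{Keys: inheritance and a champion.}
Suppose that $N$ duels are devoted to exploration. We draw the dueling arms in proportion to tokens, and an arm that defeats another \emph{inherits} its tokens. A maximal arm that dominates many others then gains weight quickly, and the exploration costs only $\widetilde O(\sqrt{pKN})$. The drawn arms also challenge a \emph{champion}. The champion needs to reach just one maximal arm, so its average gap is $\widetilde O(\sqrt{K/N})$ for every $p$. Playing it in the remaining rounds gives a regret of about
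\[
\sqrt{pKN}+T\sqrt{K/N},
\]
which is smallest at $N=T/\sqrt p$. We prove that no policy can improve on this balance.

\paragraph{Contributions.}
We obtain the following minimax rates, up to logarithmic factors. Here $p$ bounds either the size of the Pareto front or the width.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
Setting & Minimax regret & \\ \hline
No decoys & $M_p=\min\{p^{1/4}\sqrt{KT},\ K^{1/3}T^{2/3}\}$ & Theorem~\ref{thm:minimax}\\
$\Delta$-decoys & $\min\{M_p,\ K\sqrt p/\Delta,\ K/\Delta^2\}$ & Theorem~\ref{thm:decoy}\\
Strong transitivity, no decoys & $\sqrt{KT}$ & Theorem~\ref{thm:sst}
\end{tabular}
\end{center}
In particular, the rate over all posets is $K^{3/4}\sqrt T$ once $T\ge K^{5/2}$. When $p$ is unknown, one parameter of \inherit traces out all the optimal trade-offs between different values of $p$ (Corollary~\ref{cor:frontier}). We also prove a gap-dependent bound $\widetilde O(p\sum_i1/\Delta_i)$, and show that its factor $p$ is necessary for every profile of gaps in $(0,1/4]$.

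Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:contrib} presents \inherit and the main results, and Section~\ref{sec:related} compares them with earlier work. Appendix~\ref{app:sst} treats strongly transitive posets, and Appendix~\ref{app:proofs} contains the remaining proofs.

\section{Problem Statement: Regret on Posets}\label{sec:problem}

\subsection{Reminders on Posets}

Let $\succe$ be a partial order on $\S=\{1,\dots,K\}$, and write $i\succ j$ if $i\succe j$ and $i\ne j$. A \emph{chain} is a set of pairwise comparable elements, and an \emph{antichain} is a set of pairwise incomparable ones. The \emph{width} is the largest size of an antichain. An element $m$ is \emph{maximal} if no $i$ satisfies $i\succ m$. The maximal elements form the Pareto front $\pareto$. Every element lies below or equals a maximal one, and $|\pareto|$ is at most the width.

\subsection{Dueling Bandits on Posets}

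\begin{definition}[Instance]
An instance is a partial order on $\S$ together with numbers $\gamma_{ij}=-\gamma_{ji}\in(-1/2,1/2)$ such that $\gamma_{ij}>0$ if and only if $i\succ j$.
\end{definition}

This is the partially observable model of \citet{AR16}: incomparable arms have $\gamma_{ij}=0$. In each round $t\le T$, a possibly randomized policy chooses two arms $i_t,j_t$, which may be equal. It observes only the winner, which is $i_t$ with probability $1/2+\gamma_{i_tj_t}$ given the past. The horizon is known, and $2\le K\le T$ throughout.

\paragraph{Regret on posets.}
There are two natural distances from an arm to the front:
\[
\Delta_i=\min\{\gamma_{mi}:m\in\pareto,\ m\succe i\},\qquad D_i=\max\{\gamma_{mi}:m\in\pareto\}.
\]
The first is that of \citet{AR16}. Both vanish exactly on $\pareto$, and $\Delta_i\le D_i<1/2$. For $i\notin\pareto$ we fix $m(i)\in\pareto$ with $\gamma_{m(i)i}=D_i$. The corresponding regrets are
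\[
\reg=\E\sum_{t=1}^T(\Delta_{i_t}+\Delta_{j_t})\quad\le\quad\regbar=\E\sum_{t=1}^T(D_{i_t}+D_{j_t}).
\]
We prove upper bounds for $\regbar$ and lower bounds for $\reg$, so every result holds for both.

\paragraph{Problem statement.}
For $1\le p\le K$, let $\mathcal I_p$ be either the class of instances with $|\pareto|\le p$ or the smaller class of instances of width at most $p$. All statements are valid for both choices. We seek the smallest worst-case regret over $\mathcal I_p$. Set
\[
L=\log(4T^3),\qquad
\Psi_p(\ep)=K\min\Big\{\frac{\sqrt p}{\ep},\frac1{\ep^2}\Big\},\qquad
\ep_p=\min\Big\{p^{1/4}\Big(\frac KT\Big)^{1/2},\Big(\frac KT\Big)^{1/3}\Big\}.
\]
Then $L>3$, $\ep_p\in[\sqrt{K/T},1]$ and $M_p=\ep_pT=\Psi_p(\ep_p)$. The letter $C$ denotes universal constants, and $\widetilde O$ hides powers of $L$.

\subsection{Decoys and Transitivity}

The next two notions are assumed only where stated.

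\begin{definition}[$\Delta$-decoys]
Let $\Delta\in(0,1/4]$ be known. The decoy of an arm $j$ is an extra arm $j'$ with $\gamma_{ij'}=\max(\gamma_{ij},\Delta)$ if $i\succe j$, and $\gamma_{ij'}=0$ for all other $i\in\S$. A policy with $\Delta$-decoys may duel any arm of $\S$ against any decoy. The gaps of $j'$ are $\max(\Delta_j,\Delta)$ and $\max(D_j,\Delta)$.
\end{definition}

This is the explicit construction of \citet{AR16}, with gaps computed in the extended poset. The width always refers to the original poset.

\begin{definition}[Strong transitivity]
An instance is strongly transitive if $\gamma_{ik}\ge\max(\gamma_{ij},\gamma_{jk})$ whenever $i\succ j\succ k$.
\end{definition}

\section{Contributions}\label{sec:contrib}

Our main result is the following. It is proved in Section~\ref{sec:lower}.

\begin{theorem}[Minimax regret]\label{thm:minimax}
For every $1\le p\le K$, with infima over policies without decoys,
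\[
2^{-12}M_p\ \le\ \inf\sup_{\mathcal I_p}\reg\ \le\ \inf\sup_{\mathcal I_p}\regbar\ \le\ 67L^{3/2}M_p .
\]
\end{theorem}

\subsection{Matches of Random Length}\label{sec:matches}

A test that runs until it finds a winner may never end on a poset. We use tests whose length is drawn in advance from a heavy-tailed law. They are short on average, and they detect a gap $u$ with probability roughly proportional to $u^2$, at all scales at once.

Our algorithms fix an integer $N\le T$ and proceed in \emph{steps}. A step selects at most $K$ ordered pairs of arms. Independently of these pairs and of the past, it draws a length $n\in\{1,\dots,N\}$ with
\[
\proba(n\ge v)=1/v\quad(1\le v\le N),\qquad\text{so that}\qquad H:=\E n=\sum_{v\le N}1/v\le L .
\]
Each selected pair $(a,b)$ then plays a \emph{match} of $n$ duels. Let $\hat\gamma_{ab}$ be the fraction of these duels won by $a$, minus $1/2$, and let $r=\sqrt{L/(2n)}$. We say that $a$ \emph{defeats} $b$ in this match if $\hat\gamma_{ab}>r$. The step is \emph{accurate} if $|\hat\gamma_{ab}-\gamma_{ab}|\le r$ in all its matches. In an accurate step, $a$ defeats $b$ only if $\gamma_{ab}>0$, and it does so whenever $\gamma_{ab}>2r$.

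\begin{lemma}\label{lem:match}
Condition on the past and on the selected pairs. The step is inaccurate with probability at most $1/(2T^2)$. If $0<u\le1$ and $u^2\ge3L/N$, then with probability at least $u^2/(6L)$ the step is accurate and $2r<u$.
\end{lemma}

\begin{proof}
Given $n$ as well, Hoeffding's inequality bounds the probability of inaccuracy by $2Ke^{-L}\le1/(2T^2)\le1/2$. The event $2r<u$ is the event $n\ge v$ for $v=\lfloor2L/u^2\rfloor+1$. Since $v\le3L/u^2\le N$, it has probability at least $u^2/(3L)$.
\end{proof}

Let $\tau$ be the number of steps that begin within the horizon and are preceded only by accurate steps. For the analysis, the last step is played to its end even if it crosses the horizon. The event $\{s\le\tau\}$ is determined before step $s$. Let $Q_s$ be the sum of $D_i+D_j$ over all duels $(i,j)$ of step $s$.

\begin{lemma}\label{lem:steps}
If all duels belong to steps, and a step of length $n$ uses at least $nT/N$ duels, then
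\[
\tau\le N,\qquad\E\tau\le2N/H,\qquad\regbar\le1+\E\sum_{s\le\tau}Q_s .
\]
\end{lemma}

\begin{proof}
The lengths satisfy $\sum_{s<\tau}n_s<N$. Hence $\tau\le N$, and $H\,\E\tau=\E\sum_{s\le\tau}n_s\le2N$ by Wald's identity. With probability at least $1-1/(2T)$ all steps are accurate. On the complementary event the regret is at most $T$.
\end{proof}

We shall combine this with the Cauchy--Schwarz inequality in the form
\begin{equation}\label{eq:cs}
\E\sum_{s\le\tau}Y_s\le\Big(\E\tau\cdot\E\sum_{s\le\tau}Y_s^2\Big)^{1/2}.
\end{equation}

\subsection{\inherit}

\begin{algorithm}[t]
\caption{\inherit}\label{alg:inherit}
\begin{algorithmic}
\STATE \textbf{Given} $K$, $T$ and $\ep\in[\sqrt{K/T},1]$.
\STATE \textbf{Initialisation} Set $N=\lceil K/\ep^2\rceil$, $\kappa=\lceil T/N\rceil$ and $k=K$. Give each arm one token. Choose any champion $c$.
\WHILE{fewer than $T$ duels have been played}
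\STATE Let $x(j)$ be the fraction of the $k$ tokens held by $j$. Draw $a,b$ independently from $x$, and draw $n$.
\STATE Play the matches $(a,b)$ and $(a,c)$. Play $(c,c)$ for $\kappa n$ rounds and ignore the outcomes.
\STATE \textbf{Inherit:} if $a$ defeats $b$ in the first match, give all tokens of $b$ to $a$.
\STATE \textbf{Promote:} if $a$ defeats $c$ in the second match, set $c\leftarrow a$.
\STATE \textbf{Reset:} if at most $k/2$ arms hold tokens, set $k$ to their number and leave each of them one token.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:inherit} has one parameter $\ep$, the precision at which it aims. It does not use $p$ or the width. As long as the steps are accurate, the token holders include the whole Pareto front, and a maximal champion is never replaced.

\begin{theorem}\label{thm:upper}
For every $\ep\in[\sqrt{K/T},1]$ and every instance, with $p=|\pareto|$, \inherit satisfies
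\begin{align}
\regbar&\le1+36L\,\ep T+30L^{3/2}\,\Psi_p(\ep),\label{eq:free}\\
\regbar&\le1+C\kappa L^4\,p\sum_{i\notin\pareto}\frac1{D_i}.\label{eq:gap}
\end{align}
\end{theorem}

For $\ep=\sqrt{K/T}$ we have $\kappa=1$, and the regret is $\widetilde O(\min\{\sqrt{pKT},\,p\sum_{i\notin\pareto}1/\Delta_i\})$ with no knowledge of the poset.

The theorem rests on bounds for the \emph{squared} gaps, proved in Appendix~\ref{app:proofs}. Let $x_s$ and $c_s$ be the token distribution and the champion at the start of step $s$, and put
\[
\rho_s=\sum_jx_s(j)D_j,\qquad V_s=\sum_jx_s(j)D_j^2\ \ge\ \rho_s^2 .
\]
The resets divide the steps into \emph{epochs}.

\begin{proposition}\label{prop:squares}
Let $p=|\pareto|$. Condition on the history at the start of an epoch with $k$ tokens. With sums over the steps $s\le\tau$ of this epoch,
\[
\text{(a) }\ \E\sum_sV_s\le12pkL^2,\qquad
\text{(b) }\ \E\sum_sD_{c_s}^2\le9kL,\qquad
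\text{(c) }\ \E\sum_sx_s(j)D_j^2\le6kL\ \text{ for all }j.
\]
\end{proposition}

\begin{proof}[Proof of \eqref{eq:free}]
The value of $k$ at least halves at each reset, so its values sum to at most $2K$. Thus $\E\sum_{s\le\tau}V_s\le24pKL^2$ and $\E\sum_{s\le\tau}D_{c_s}^2\le18KL$. Since $n$ is independent of $a$ and $b$, the conditional mean of $Q_s$ given the past is $H(3\rho_s+(2\kappa+1)D_{c_s})$. Lemma~\ref{lem:steps} gives
\begin{equation}\label{eq:split}
\regbar\le1+3H\,\E\sum_{s\le\tau}\rho_s+3\kappa H\,\E\sum_{s\le\tau}D_{c_s}.
\end{equation}
We have $K/\ep^2\le N\le2K/\ep^2$ and $\kappa\le2T/N$. By \eqref{eq:cs}, the middle term is at most
\[
3L\sqrt{48HNpK}\le30L^{3/2}K\sqrt p/\ep .
\]
Since $\rho_s\le1/2$, it is also at most $3N\le6K/\ep^2$. By \eqref{eq:cs} again, the last term is at most $18\kappa L\sqrt{KN}\le36LT\sqrt{K/N}\le36L\ep T$.
\end{proof}

The bound \eqref{eq:gap} is derived from the same proposition in Appendix~\ref{app:proofs}.

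\begin{remark}
The proof of Theorem~\ref{thm:upper} uses only that no arm beats an arm of $\pareto$ and that every other arm is beaten by an arm of $\pareto$. It applies to any preference matrix with these two properties, even one with cycles.
\end{remark}

\subsection{Lower Bounds}\label{sec:lower}

The two main terms of \eqref{eq:free} cannot both be improved.

\begin{theorem}\label{thm:lower}
Let $1/(4\sqrt T)\le\ep\le1/4$. Suppose that a policy without decoys has $\reg\le\ep T/2$ on every totally ordered instance. Then, for every $1\le p\le K$, it has $\reg\ge2^{-14}\Psi_p(\ep)$ on some strongly transitive instance of width at most $p$.
\end{theorem}

To see why, take $p$ disjoint chains and an arm $h$ with gap $d$. The policy has to exclude the possibility that $h$ beats every other arm by $\ep$. A direct test takes $1/\ep^2$ duels. Searching for the maximal arm above $h$ takes $p/d^2$ duels. For $d=\ep\sqrt p$, both options cost a regret of $\sqrt p/\ep$, and this must be paid for each dominated arm. The next proposition, proved in Appendix~\ref{app:proofs}, makes this precise.

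\begin{proposition}\label{prop:lower}
Let $1/(4\sqrt T)\le\ep\le1/4$, $1\le q<K$ and $0<d_{q+1}\le\dots\le d_K\le1/4$. Consider a policy that satisfies one of the following conditions.
\begin{itemize}
\item[(i)] It uses no decoys and has $\reg\le\ep T/2$ on every totally ordered instance.
\item[(ii)] It may use $\Delta$-decoys, where $\Delta\le\ep$, and has $\reg\le\ep T/2$ on every instance of width at most $q$ with one maximal arm.
\end{itemize}
Then there is a strongly transitive instance made of $q$ mutually incomparable chains, with $\pareto=\{1,\dots,q\}$ and $\Delta_h=D_h=d_h$ for $h>q$, on which
\[
\reg\ge2^{-10}\sum_{h>q}\frac{d_h}{\ep^2+d_h^2/q}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $q=\min(p,\lfloor K/2\rfloor)\ge p/3$ and $d_h=\min(\ep\sqrt q,1/4)$. The sum has at least $K/2$ terms, and its denominators are at most $2\ep^2$. Hence
\[
\reg\ge2^{-12}K\min\{\sqrt q/\ep,\ 1/(4\ep^2)\}\ge2^{-14}\Psi_p(\ep).\qedhere
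\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The upper bound is \eqref{eq:free} with $\ep=\ep_p$, since $\Psi_p$ is nondecreasing in $p$. For the lower bound take $\ep=\ep_p/4$. Either the policy has regret above $\ep T/2=M_p/8$ on a total order, or Theorem~\ref{thm:lower} gives an instance with regret at least $2^{-14}\Psi_p(\ep_p/4)\ge2^{-12}M_p$. In both cases the instance belongs to $\mathcal I_p$.
\end{proof}

\paragraph{Unknown $p$.}
Suppose that a policy has regret at most $\lambda\sqrt{KT}$ on total orders, where $\lambda\ge1$ and $T\ge64\lambda^2K$. Theorem~\ref{thm:lower} with $\ep=2\lambda\sqrt{K/T}$ shows that it has regret at least $2^{-16}\min\{\sqrt{pKT}/\lambda,\ T/\lambda^2\}$ on a poset of width at most $p$. So no policy is minimax optimal for all $p$, and the parameter of \inherit reflects a choice that every policy has to make.

\begin{corollary}\label{cor:frontier}
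For every policy without decoys there is an $\ep$ such that, simultaneously for all $p$, the worst-case regret of \inherit over $\mathcal I_p$ is at most $CL^{3/2}$ times that of the policy.
\end{corollary}

\begin{proof}
Let $B$ be the worst-case regret of the policy on total orders, and let $\ep=\max(2B/T,\sqrt{K/T})$. Theorem~\ref{thm:minimax} for width $1$ gives $B\ge2^{-12}\sqrt{KT}$, so $B\ge2^{-12}\ep T$. If $\ep>1/4$, then $B\ge2^{-14}T$ and any admissible parameter works. Otherwise, by Theorem~\ref{thm:lower}, the worst-case regret of the policy over $\mathcal I_p$ is at least $2^{-14}\max(\ep T,\Psi_p(\ep))$ for every $p$. The claim follows from \eqref{eq:free}.
\end{proof}

\paragraph{Gap-dependent regret.}
Fix $p<K$ and any $K-p$ gaps in $(0,1/4]$. If a sequence of policies without decoys has worst-case regret $o(T)$ on total orders, Proposition~\ref{prop:lower} applies with $q=p$ and $\ep\to0$. For each large $T$, it yields an instance with these gaps and regret at least $2^{-11}p\sum_{i\notin\pareto}1/\Delta_i$. Thus \eqref{eq:gap} with $\kappa=1$ is tight up to logarithmic factors for every such profile.

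\subsection{What Decoys and Transitivity Provide}

\begin{theorem}[Decoys]\label{thm:decoy}
For every $1\le p\le K$, with infima over policies with $\Delta$-decoys,
\[
2^{-14}\min\{M_p,\Psi_p(\Delta)\}\le\inf\sup_{\mathcal I_p}\reg\le\inf\sup_{\mathcal I_p}\regbar\le CL^{7/2}\min\{M_p,\Psi_p(\Delta)\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. Up to logarithmic factors, decoys give no gain while $\Delta\le\ep_p$, that is, while $T\le\Psi_p(\Delta)/\Delta$. Beyond that horizon they stop the polynomial growth of the regret in $T$.

\begin{theorem}[Strong transitivity]\label{thm:sst}
On every strongly transitive instance, \anchored, which uses no decoys and knows only $K$ and $T$, has $\regbar\le400L^2\sqrt{KT}$. Every policy without decoys has $\reg\ge2^{-12}\sqrt{KT}$ on some strongly transitive total order.
\end{theorem}

The algorithm and the proof are in Appendix~\ref{app:sst}. Strong transitivity does not change the minimax rate on total orders, but on posets it removes the whole factor $p^{1/4}$. This is consistent with Theorem~\ref{thm:lower}, whose hypothesis covers total orders that are not strongly transitive.

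\section{Related Works}\label{sec:related}

The model, the gap $\Delta_i$ and the decoys are due to \citet{AR16,AR17}. They bound the regret accumulated until the entire front is identified. We keep their regret but measure it over a fixed horizon and do not require identification, so our bounds answer a different question about the same model. They also study a fully observable variant, in which a duel reveals incomparability, by extracting maximal chains. In that variant one maximal chain can be found in $K^2$ duels, and a total-order algorithm run on it gives $\reg\le K^2+O(\sqrt{KT})$. For long horizons, the factor $p^{1/4}$ is therefore caused by partial observability.

When one arm beats all the others, \citet{KHKN15} give asymptotically optimal regret. \citet{SG22}, building on the reduction of \citet{AKJ14}, obtain $O(\sqrt{KT})$ together with the optimal gap-dependent order. Their $O(\sqrt{KT})$ bound holds against each fixed arm for any preference matrix; see also \citet{DHSSZ15}. Since $D_i\le\sum_{m\in\pareto}\gamma_{mi}$, it gives $\regbar=O(p\sqrt{KT})$. The analysis of their round-robin elimination carries over to posets and gives $\widetilde O(K\sqrt T)$. For $p=1$ our bounds are weaker than theirs by logarithmic factors. Sets of winners in tournaments are studied by \citet{RRA16}. Recent work on identification includes \citet{STV26} for a single winner and \citet{CLXH26} for Pareto sets when each objective can be queried separately. The query complexity of finding all maximal elements without noise is studied by \citet{DKMRV11} and \citet{FZGW26}.

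Several of our tools have precedents. A champion that is replaced by a successful challenger appears in \citet{YBKJ12} and \citet{CF17}, and \citet{JWZZ23} use a randomized descent to find a minimal element of a poset. Spreading effort evenly over run lengths is the idea behind the universal restarts of \citet{LSZ93}. The logarithm of a merged weight is a familiar potential from set-union algorithms. Our lower bound uses the change of measure of \citet{ACFS02}, and vanishing gaps were used to hide a total order by \citet{FJOPR18}. Polynomial costs of adaptation occur in other bandit problems \citep{H19,ZN20}.

\section{Conclusion}

For long horizons, incomparability multiplies the minimax regret of dueling bandits by $p^{1/4}$. The factor becomes $\sqrt p$ for a policy that must stay optimal on total orders, and it disappears under strong transitivity. None of these rates requires decoys. Our upper and lower bounds differ by powers of $\log T$, and we do not know whether these can be removed. It is also open how the rate interpolates between Theorems~\ref{thm:minimax} and~\ref{thm:sst} when transitivity holds only up to a multiplicative factor.

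\begin{thebibliography}{99}\small
\bibitem[Ailon et~al.(2014)]{AKJ14} N.~Ailon, Z.~Karnin and T.~Joachims. Reducing dueling bandits to cardinal bandits. \emph{ICML}, 2014.
\bibitem[Audiffren and Ralaivola(2016)]{AR16} J.~Audiffren and L.~Ralaivola. Decoy bandits dueling on a poset. arXiv:1602.02706, 2016.
\bibitem[Audiffren and Ralaivola(2017)]{AR17} J.~Audiffren and L.~Ralaivola. Bandits dueling on partially ordered sets. \emph{NIPS}, 2017.
\bibitem[Auer et~al.(2002)]{ACFS02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32(1), 2002.
\bibitem[Chen and Frazier(2017)]{CF17} B.~Chen and P.~Frazier. Dueling bandits with weak regret. \emph{ICML}, 2017.
\bibitem[Cheng et~al.(2026)]{CLXH26} J.~Cheng, S.~Lai, T.~Xie and X.~Huang. Multi-objective dueling bandits for fixed-confidence Pareto set identification. arXiv:2612.43351, 2026.
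\bibitem[Daskalakis et~al.(2011)]{DKMRV11} C.~Daskalakis, R.~Karp, E.~Mossel, S.~Riesenfeld and E.~Verbin. Sorting and selection in posets. \emph{SIAM J. Comput.}, 40(3), 2011.
\bibitem[Dud\'ik et~al.(2015)]{DHSSZ15} M.~Dud\'ik, K.~Hofmann, R.~Schapire, A.~Slivkins and M.~Zoghi. Contextual dueling bandits. \emph{COLT}, 2015.
\bibitem[Falahatgar et~al.(2018)]{FJOPR18} M.~Falahatgar, A.~Jain, A.~Orlitsky, V.~Pichapati and V.~Ravindrakumar. The limits of maxing, ranking, and preference learning. \emph{ICML}, 2018.
\bibitem[Fan et~al.(2026)]{FZGW26} L.~Fan, J.~Zou, J.~Gao and J.~Wang. The randomized query complexity of finding minimal elements in bounded-width posets. arXiv:2608.26981, 2026.
\bibitem[Hadiji(2019)]{H19} H.~Hadiji. Polynomial cost of adaptation for $\mathcal X$-armed bandits. \emph{NeurIPS}, 2019.
\bibitem[Jiang et~al.(2023)]{JWZZ23} S.~H.-C.~Jiang, W.~Wang, Y.~Zhang and Y.~Zhang. Algorithms for the generalized poset sorting problem. arXiv:2304.01623, 2023.
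\bibitem[Komiyama et~al.(2015)]{KHKN15} J.~Komiyama, J.~Honda, H.~Kashima and H.~Nakagawa. Regret lower bound and optimal algorithm in dueling bandit problem. \emph{COLT}, 2015.
\bibitem[Luby et~al.(1993)]{LSZ93} M.~Luby, A.~Sinclair and D.~Zuckerman. Optimal speedup of Las Vegas algorithms. \emph{Inform. Process. Lett.}, 47(4), 1993.
\bibitem[Ramamohan et~al.(2016)]{RRA16} S.~Ramamohan, A.~Rajkumar and S.~Agarwal. Dueling bandits: beyond Condorcet winners to general tournament solutions. \emph{NIPS}, 2016.
\bibitem[Saad et~al.(2026)]{STV26} E.~M.~Saad, V.~Thuot and N.~Verzelen. The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189, 2026.
\bibitem[Saha and Gaillard(2022)]{SG22} A.~Saha and P.~Gaillard. Versatile dueling bandits: best-of-both-world analyses for online learning from preferences. arXiv:2202.06694, 2022.
\bibitem[Yue et~al.(2012)]{YBKJ12} Y.~Yue, J.~Broder, R.~Kleinberg and T.~Joachims. The $K$-armed dueling bandits problem. \emph{J. Comput. System Sci.}, 78(5), 2012.
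\bibitem[Zhu and Nowak(2020)]{ZN20} Y.~Zhu and R.~Nowak. On regret with multiple best arms. \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix

\section{Strongly Transitive Posets, \anchored}\label{app:sst}

Under strong transitivity, the arms that beat a given arm $b$ by a given positive margin form an upward closed set. A policy that knew this set could restrict itself to it and ignore the rest of the poset, including the other maximal arms. Noise prevents it from locating the boundary of the set, so Algorithm~\ref{alg:anchor} uses weights that decay exponentially towards the boundary. It plays the matches of Section~\ref{sec:matches} with $N=T$.

\begin{algorithm}[h]
\caption{\anchored}\label{alg:anchor}
\begin{algorithmic}
\STATE \textbf{Initialisation} Set $y(j)=1$ for all $j\in\S$.
\WHILE{fewer than $T$ duels have been played}
\STATE Let $A=\{j:y(j)>0\}$ and $x=y/\sum_jy(j)$. Draw $a,b$ independently from $x$, and draw $n$.
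\IF{$a=b$ and $y(b)\ge e^{-L}$}
\STATE \textbf{Scan:} play the match $(j,b)$ for every $j$ in $J_b=\{j:y(j)\ge y(b)/e\}$.
\STATE Let $g=\max_{j\in J_b}\hat\gamma_{jb}$ and $A'=\{j\in J_b:\hat\gamma_{jb}\ge g-2(L+1)r\}$.
\STATE \textbf{Reweight:} if $|A'|\le|A|/2$ and every arm of $A'$ defeats $b$, set $y(j)\leftarrow\exp\big((\hat\gamma_{jb}-g)/(2r)\big)$ on $A'$ and $y(j)\leftarrow0$ elsewhere.
\ELSE
\STATE Play the match $(a,b)$. \textbf{Eliminate:} if $a\ne b$ and $a$ defeats $b$, set $y(b)\leftarrow0$.
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The set $A$ never grows. We call an arm \emph{eliminated} only if its weight was set to zero by the Eliminate instruction. Accurate steps never eliminate a maximal arm, although they may remove one by reweighting.

\begin{lemma}\label{lem:invariant}
On a strongly transitive instance, the following hold at the start of every step $s\le\tau$.
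\begin{itemize}
\item[(I)] If $y(j)\ge e^{-L}$, $i\succe j$ and $i$ has not been eliminated, then $y(i)\ge y(j)/e$.
\item[(II)] Some maximal arm has weight at least $1/e$.
\end{itemize}
\end{lemma}

\begin{proof}
Both properties hold initially, and both survive the elimination of a non-maximal arm. Consider an accurate step that scans $b$ and reweights $y$ to $y'$. Let $y'(j)\ge e^{-L}$, and let $i\succe j$ be an arm that has not been eliminated. Since $j\in A'$ defeats $b$, we have $i\succe j\succ b$. Property (I) for $b$ and the old weights gives $i\in J_b$. Strong transitivity gives $\gamma_{ib}\ge\gamma_{jb}$, so
\[
\hat\gamma_{ib}\ge\hat\gamma_{jb}-2r\ge g-2Lr-2r .
\]
Hence $i\in A'$ and $y'(i)\ge y'(j)/e$, which is (I). An arm that attains $g$ has new weight $1$. Applying (I) to a maximal arm above or equal to it gives (II).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sst}]
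Fix a step $s\le\tau$, condition on the past, and write $\rho_s=\sum_jx(j)D_j$.

\textbf{Cost of a step.} The Else branch contributes at most $2H\rho_s$ to the mean of $Q_s$. Since $x(b)\le ex(j)$ for $j\in J_b$, the scans contribute at most
\[
H\sum_bx(b)^2\sum_{j\in J_b}(D_j+D_b)\le eH\sum_{b,j}x(b)x(j)(D_j+D_b)=2eH\rho_s .
\]
So the conditional mean of $Q_s$ is at most $8H\rho_s$.

Let $\theta=\sqrt{48L^3/T}$, let $B=\{b:y(b)\ge e^{-L},\ D_b\ge\theta\}$, and let $\sigma_s=\sum_{b\in B}x(b)D_b$. By (II), the arms of weight below $e^{-L}$ have total $x$-mass at most $Ke^{1-L}\le\theta$. Therefore $\rho_s\le2\theta+\sigma_s$.

\textbf{Progress of a step.} Let $Z_s$ be the decrease of $|A|$ if the step is accurate, and $0$ otherwise. Fix $b\in B$. We claim that the event that the second drawn arm is $b$ contributes at least
\begin{equation}\label{eq:progress}
\frac{|A|\,x(b)^2D_b^2}{192L^3}
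\end{equation}
to the mean of $Z_s$. Let $U=\{j\in A:\gamma_{jb}\ge D_b/2\}$.

\emph{Case $|U|>|A|/2$.} Each $j\in U$ satisfies $j\succ b$ and has not been eliminated, so $x(j)\ge x(b)/e$ by (I). The drawn pair thus lies in $U\times\{b\}$ with probability at least $|A|x(b)^2/(2e)$. By Lemma~\ref{lem:match} with $u=D_b/2$, the step is then accurate and eliminates $b$ with probability at least $D_b^2/(24L)$. The product of these two bounds exceeds \eqref{eq:progress}.

\emph{Case $|U|\le|A|/2$.} The arm $b$ is scanned with probability $x(b)^2$. Apply Lemma~\ref{lem:match} with $u=D_b/(4L)$, which is allowed because $D_b\ge\theta$. With probability at least $D_b^2/(96L^3)$, the scan is accurate and $r<D_b/(8L)$, so that $(2L+4)r<D_b/2$. Suppose that this occurs. By (I) we have $m(b)\in J_b$, so $g\ge D_b-r$. Every $j\in A'$ then satisfies
\[
\hat\gamma_{jb}\ge D_b-(2L+3)r>D_b/2+r .
\]
Hence $j$ defeats $b$ and belongs to $U$. The reweighting takes place and $Z_s\ge|A|/2$. This gives \eqref{eq:progress} again.

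\textbf{Conclusion.} Sum \eqref{eq:progress} over $b\in B\subseteq A$. By Cauchy--Schwarz, the conditional mean of $Z_s$ is at least $\sigma_s^2/(192L^3)$. Since $\sum_{s\le\tau}Z_s\le K$, we obtain $\E\sum_{s\le\tau}\sigma_s^2\le192L^3K$. Lemma~\ref{lem:steps} and \eqref{eq:cs} give
\[
\regbar\le1+8H\Big(2\theta\,\E\tau+\sqrt{192L^3K\,\E\tau}\Big)\le1+32\theta T+8\sqrt{384L^4KT}\le400L^2\sqrt{KT}.
\]

For the lower bound, repeat the proof of Theorem~\ref{thm:minimax} with $p=1$. It uses Proposition~\ref{prop:lower}(i) with $q=1$ and all $d_h=\ep$. The proof of that proposition below applies hypothesis (i) only to the instances $\mu_{\pi,h}$. For these parameters, both $\nu_\pi$ and $\mu_{\pi,h}$ are strongly transitive total orders.
\end{proof}

\section{Extended Proofs}\label{app:proofs}

\subsection*{Proof of Proposition~\ref{prop:squares}}

Let $\theta=\sqrt{3L/N}$. Since $\tau\le N$, the arms with $D_j<\theta$ contribute at most $N\theta^2=3L$ to each of the three sums. Let $w_s(j)=kx_s(j)$ be the number of tokens of $j$. A maximal arm is not defeated in an accurate step, so $w_s(m)\ge1$ for all $m\in\pareto$ and $s\le\tau$. The probabilities below are conditional on the history before step $s$.

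\textbf{(a)} Consider the potential $\Phi=\sum_{m\in\pareto}\log w(m)$. It equals $0$ at the start of the epoch, does not decrease under the Inherit instruction of an accurate step, and is at most $p\log k$. Let $Z_s$ be its increase in step $s$, before any reset, if the step is accurate, and let $Z_s=0$ otherwise. Then $\sum_sZ_s\le p\log k$.

Let $j$ hold tokens and have $D_j\ge\theta$, and write $m=m(j)$. By Lemma~\ref{lem:match}, the event that $(a,b)=(m,j)$, the step is accurate and $m$ defeats $j$ has probability at least
\[
\frac{w_s(m)}k\cdot x_s(j)\cdot\frac{D_j^2}{6L}.
\]
On this event $Z_s\ge\log(1+1/w_s(m))\ge1/(2w_s(m))$. These events are disjoint for different $j$. So the conditional mean of $Z_s$ is at least
\[
\frac1{12kL}\sum_{j:D_j\ge\theta}x_s(j)D_j^2 .
\]
Summing over $s$ gives $\E\sum_sV_s\le12kLp\log k+3L\le12pkL^2$, because $\log k\le L-1$.

\textbf{(b)} Suppose that $D_{c_s}\ge\theta$. With probability at least $D_{c_s}^2/(6kL)$, we have $a=m(c_s)$, the step is accurate and $a$ defeats $c_s$. The champion then enters $\pareto$. Accurate steps never replace a maximal champion, so this event occurs for at most one $s\le\tau$. Its conditional probabilities therefore sum to at most $1$ in expectation, and $\E\sum_sD_{c_s}^2\le6kL+3L\le9kL$.

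\textbf{(c)} If $D_j<\theta$, the sum is at most $3L$. Otherwise, with probability at least $x_s(j)D_j^2/(6kL)$, the step is accurate and $m(j)$ inherits the tokens of $j$. An arm without tokens is never drawn again, so this occurs at most once. We conclude as in (b). \qed

\subsection*{Proof of the gap-dependent bound in Theorem~\ref{thm:upper}}

Let $G=\sum_{i\notin\pareto}1/D_i$. Condition on the start of an epoch with $k$ tokens, and take sums over its steps $s\le\tau$. We show that
\begin{equation}\label{eq:epoch}
\E\sum_s\rho_s\le192pL^2G\qquad\text{and}\qquad\E\sum_sD_{c_s}\le192pL^2G .
\end{equation}

\textbf{Case $k\le8p$.} Dividing (c) by $D_j$ and summing over $j\notin\pareto$ gives $\E\sum_s\rho_s\le6kLG$. Every arm satisfies $D_j\le GD_j^2$, so (b) gives $\E\sum_sD_{c_s}\le9kLG$. Both bounds imply \eqref{eq:epoch}.

\textbf{Case $k>8p$.} Let $d$ be the $\lceil k/4\rceil$-th smallest value of $D_j$, counted with multiplicity, among the $k$ initial token holders. At least $k/4-p>k/8$ of them are non-maximal and have $D_j\le d$. Hence $d>0$ and $k/d\le8G$.

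At the start of each step of the epoch, more than $k/2$ arms hold tokens, and fewer than $k/4$ of them have $D_j<d$. Each holder has mass at least $1/k$, so $V_s\ge d^2/4$. For every real $u$,
\[
u\le\frac{u^2}d+\frac d4\le\frac{u^2+V_s}d .
\]
Thus $\rho_s\le2V_s/d$ and $D_{c_s}\le(D_{c_s}^2+V_s)/d$. By (a) and (b), both expectations in \eqref{eq:epoch} are at most $24pkL^2/d\le192pL^2G$.

There are at most $1+\log_2K\le L$ epochs. Substituting \eqref{eq:epoch} in \eqref{eq:split} and using $H\le L$ proves \eqref{eq:gap}. \qed

\subsection*{Proof of Proposition~\ref{prop:lower}}

We first assume (i). Let $0<\zeta\le\min(d_{q+1},\ep)$ be a small number, to be fixed below.

\textbf{The instances.} For a map $\pi:\{q+1,\dots,K\}\to\{1,\dots,q\}$, let $\nu_\pi$ be the following instance. Its chains are the sets $\{g\}\cup\pi^{-1}(g)$ for $g\le q$, and within a chain a smaller index is better. Arms in different chains are incomparable. The positive entries are
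\[
\gamma_{\pi(j)j}=d_j\quad(j>q),\qquad\gamma_{ij}=\zeta\quad(q<i<j,\ \pi(i)=\pi(j)).
\]
This instance has the required front and gaps. It is strongly transitive because the $d_j$ are nondecreasing and at least $\zeta$.

For $h>q$, let $\mu_{\pi,h}$ be the totally ordered instance with $h$ on top and the other arms ordered by index. Set $\gamma_{hj}=\ep$ for all $j\ne h$. For $i<j$, both different from $h$, keep the value of $\gamma_{ij}$ from $\nu_\pi$ if it is positive, and set $\gamma_{ij}=\zeta$ otherwise. Note that $\mu_{\pi,h}$ does not depend on $\pi(h)$.

\textbf{Arm $h$ is played under $\mu_{\pi,h}$.} Let $N_h$ be the number of duels that involve $h$, and let
\[
n_h=\Big\lfloor\frac1{256(\ep^2+d_h^2/q)}\Big\rfloor\le\frac T{16}.
\]
In $\mu_{\pi,h}$, every duel without $h$ costs $2\ep$. On the event $N_h\le n_h$ the total cost is thus at least $\ep T$. By (i) and Markov's inequality, $\proba_{\mu_{\pi,h}}(N_h>n_h)\ge1/2$.

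\textbf{Change of measure.} Fix $h$ and all values of $\pi$ except $\pi(h)$. Write $\mu=\mu_{\pi,h}$, and write $\nu_g$ for $\nu_\pi$ with $\pi(h)=g$. Stop the policy when it selects its $(n_h+1)$-th duel involving $h$, before the outcome is revealed, or at the horizon if this never happens. The stopped history determines whether $N_h>n_h$. Let $N_{hg}$ be the number of completed duels between $h$ and $g$ in this history, so that $\sum_{g\le q}N_{hg}\le n_h$.

The winning probabilities under $\mu$ and $\nu_g$ differ by at most $d_h+\ep$ for the pair $\{h,g\}$, by at most $\ep+\zeta$ for the other pairs containing $h$, and by at most $\zeta$ for all remaining pairs. They all lie in $[1/4,3/4]$, where the Bernoulli divergence satisfies
\[
\mathrm{kl}(u,v)\le\frac{(u-v)^2}{v(1-v)}\le\frac{16}3(u-v)^2 .
\]
Let $\mathrm{KL}_g=\mathrm{KL}(\proba_\mu\,\|\,\proba_{\nu_g})$ for the laws of the stopped history. The chain rule gives
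\[
\mathrm{KL}_g\le\frac{16}3\Big((d_h+\ep)^2\,\E_\mu N_{hg}+(\ep+\zeta)^2n_h+\zeta^2T\Big).
\]
Since $\mu$ is the same for every $g$,
\[
\frac1q\sum_{g\le q}\mathrm{KL}_g\le\frac{16}3\Big(\frac{(d_h+\ep)^2n_h}q+(\ep+\zeta)^2n_h+\zeta^2T\Big).
\]
At $\zeta=0$ the right side is at most $16n_h(\ep^2+d_h^2/q)\le1/16$. Fix $\zeta>0$ so small that it is at most $1/8$ for every $h$. The inequalities of Pinsker and Jensen then give
\[
\frac1q\sum_{g\le q}\proba_{\nu_g}(N_h>n_h)\ge\frac12-\sqrt{\frac1{16}}=\frac14 .
\]

\textbf{Averaging.} Draw $\pi$ uniformly. For each $h>q$, the average of $\E_{\nu_\pi}N_h$ is at least $(n_h+1)/4\ge2^{-10}/(\ep^2+d_h^2/q)$. The regret on $\nu_\pi$ is at least $\sum_{h>q}d_h\E_{\nu_\pi}N_h$. Some $\pi$ therefore satisfies the claimed bound.

\textbf{With decoys.} Now assume (ii), and also take $\zeta\le\Delta$. Keep $\nu_\pi$. Define $\mu_{\pi,h}$ by placing $h$ above all other arms with $\gamma_{hj}=\ep$, and leaving every entry that does not involve $h$ as in $\nu_\pi$. This instance has one maximal arm, has width at most $q$, and does not depend on $\pi(h)$. In $N_h$ and $N_{hg}$, count a use of the decoy $h'$ as a use of $h$.

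Duels with neither $h$ nor $h'$ have the same law under $\mu$ and $\nu_g$, and so does $(h,h')$. For $j\ne h$, the entry $\gamma_{hj'}$ is $\ep$ under $\mu$, and is $0$ or $\Delta$ under $\nu_g$. The entry $\gamma_{jh'}$ is $0$ under $\mu$. Under $\nu_g$ it is at most $\Delta\le\ep$, except that $\gamma_{gh'}=\max(d_h,\Delta)\le d_h+\ep$. The three bounds on the differences of winning probabilities therefore remain valid.

Under $\mu$, a duel not counted in $N_h$ still costs at least $2\ep$. Under $\nu_\pi$, each use of $h$ or $h'$ costs at least $d_h$. The rest of the proof is unchanged. \qed

\subsection*{Proof of Theorem~\ref{thm:decoy}}

\textbf{Lower bound.} Let $\ep=\max(\ep_p/4,\Delta)$, and choose $q$ and $d_h$ as in the proof of Theorem~\ref{thm:lower}. If hypothesis (ii) of Proposition~\ref{prop:lower} fails, the regret exceeds $\ep T/2\ge M_p/8$ on an instance of $\mathcal I_p$. Otherwise, the computation in that proof gives an instance of $\mathcal I_p$ with regret at least $2^{-14}\Psi_p(\ep)\ge2^{-14}\min\{M_p,\Psi_p(\Delta)\}$.

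\textbf{Upper bound.} Let $N=\lceil6KL^2/\Delta^2\rceil\le7KL^2/\Delta^2$. If $N>T$, then $\Delta\le3L\sqrt{K/T}\le3L\ep_p$, so $\Psi_p(\Delta)\ge M_p/(9L^2)$ and Theorem~\ref{thm:minimax} suffices. That theorem also suffices when $M_p\le\Psi_p(\Delta)$. It remains to achieve regret $CL^3\Psi_p(\Delta)$ when $N\le T$.

Run Algorithm~\ref{alg:inherit} with this $N$ and with $\kappa=0$. Replace the second match by $(a,c')$, and promote $a$ if it defeats the decoy $c'$. After $N$ steps, play $(c,c)$ in all remaining rounds, if there are any.

Here $\tau\le N$ by construction. In an accurate step, $a$ defeats $c'$ only if $a\succe c$. For $c\notin\pareto$ we have $\gamma_{m(c)c'}=\max(D_c,\Delta)\ge D_c$. The proof of Proposition~\ref{prop:squares} therefore applies unchanged.

While $c\notin\pareto$, Lemma~\ref{lem:match} with $u=\Delta$ shows that each step $s\le\tau$ is accurate and moves the champion into $\pareto$ with probability at least $\Delta^2/(6KL)$. So the probability that $N$ accurate steps end with $c\notin\pareto$ is at most $\exp(-N\Delta^2/(6KL))\le e^{-L}$. The probability of an inaccurate step is at most $1/(2T)$. These two events together contribute at most $1$ to the regret, and outside them the final rounds cost nothing.

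The conditional mean of $Q_s$ is at most $H(3\rho_s+D_{c_s}+\Delta)$. By \eqref{eq:cs},
\[
\E\sum_{s\le\tau}Q_s\le L\Big(3\sqrt{24pKL^2N}+\sqrt{18KLN}+N\Delta\Big)\le CL^3\,\frac{K\sqrt p}\Delta .
\]
This conditional mean is also at most $2H$, which gives $\E\sum_{s\le\tau}Q_s\le14L^3K/\Delta^2$. Hence $\regbar\le CL^3\Psi_p(\Delta)$. \qed

\end{document}
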